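# A Tight Round–Sample Tradeoff for Federated Mixed Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated algorithms for mixture models use many communication rounds, and it has been unknown whether these rounds are necessary. We study this question for the symmetric mixture of two linear regressions in $\mathbb R^d$. Each client holds $n$ samples and sends an arbitrary $B$-bit message in each of $r$ rounds. When the signal at each client is weak, we prove that the sample complexity exceeds the centralized one by the factor $\min\{nd/B,\ (d^2/B)^{1/r}\}$, up to logarithms. Thus the better of two elementary protocols, uploading a subsample and running the block power method, is optimal among all protocols. With model-sized messages, matching the centralized sample size up to logarithms takes $\Theta(\log d/\log\log d)$ rounds, even if clients hold polylogarithmically many samples and the server receives more than $d^2$ bits per round. The proof controls the posterior covariance through optimal transport. We also prove a round lower bound at every fixed signal-to-noise ratio.

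## 1 Introduction

Mixed linear regression (MLR) is a standard model for labeled data drawn from several populations. In federated learning, such data are spread over many clients, each able to upload roughly one model's worth of bits at a time. Every round requires synchronizing the clients, so the number of rounds is a main cost.

Consider two equally likely regressors $\beta$ and $-\beta$. First moments carry no information about $\beta$, and a centralized learner uses a $d\times d$ moment matrix. A client that cannot send this matrix has two obvious options. It can upload a few raw samples, which takes one round but wastes data. It can also multiply its matrix by vectors that the server chooses, which uses all its data but takes many rounds. Between these options lie sketching, data-dependent compression and arbitrary local computation. Can any of them save both samples and rounds?

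We show that, for clients with weak signal, none can. The difficulty is that the total communication is very large. The transcript is long enough to describe the whole moment matrix, so counting its bits gives no obstruction. We study the shape of the posterior instead. Its log-density is strongly concave around the true parameter, except in a few directions, and *these directions are determined one round in advance*. A transport argument turns this property into a bound on the progress of each round.

We make the following contributions:

1. We bound the covariance of a posterior using a curvature inequality that only needs to hold at the true parameter (Proposition 1).
2. We prove this curvature inequality for the transcript of any interactive protocol (Proposition 2).
3. We determine the sample complexity, up to logarithms, as a function of client size, message length and number of rounds in the weak-signal regime (Theorems 1 and 2).
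4. We prove a lower bound at every fixed signal-to-noise ratio, which is tight for clients with nearly $d$ samples (Theorem 3).

### 1.1 Related Work

**Algorithms for MLR.** Chen et al. (2014) give the centralized minimax rates for two components. Federated methods include alternating minimization (Ghosh et al., 2020), moment descent (Su et al., 2022) and EM (Reisizadeh et al., 2023; Tian et al., 2023). These works analyze particular algorithms, and most assume that all samples of a client share one component. In our model each sample has its own component.

**Estimation under Communication Constraints.** The lower bounds of Zhang et al. (2013), Braverman et al. (2016), Barnes et al. (2020) and Dudeja and Hsu (2024) allow arbitrary messages, but give no tradeoff with the number of rounds. Acharya et al. (2022) separate interactive from non-interactive protocols for sparse mean estimation. To our knowledge, no round–sample tradeoff for unrestricted protocols was known for MLR.

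**Lower Bounds on Rounds.** Arjevani and Shamir (2015) prove round lower bounds for convex learning under a span assumption, and ask for multi-round bounds without such assumptions. The closest results to ours concern planted low-rank matrices. Simchowitz et al. (2018) treat matrix–vector queries, and Kacham and Woodruff (2023) treat rounds of subquadratically many linear measurements. Their results also rest on limiting the growth of the learner's knowledge in each step, but they require linear access to the data. Fei et al. (2026) prove round-dependent bounds for unrestricted protocols in a problem arising from streaming constraint satisfaction.

**Optimal Transport.** Deriving transport inequalities from convexity follows McCann (1997), Otto and Villani (2000) and Cordero-Erausquin (2002). Conditioning on a noisy Gaussian observation is familiar from stochastic localization (Eldan, 2013). Bounding a conditional mean by the message length follows Barnes et al. (2020).

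### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Projectors are orthogonal, information is measured in nats, and $d$ exceeds a large constant. For a signal level $\lambda>0$, set
$$L=\log\frac{d}{\min\{\lambda,1\}},\qquad N_0=\frac{d}{\min\{\lambda,1\}^2}.$$
The relation $a\lesssim b$ means $a\le L^cb$ for a universal constant $c$. These constants never depend on the constant $C_0$ below, which is chosen last.

## 2 Problem Formulation

There are $m$ clients with $n$ samples each, and $N=mn$. The samples are independent copies of
$$x\sim\mathcal N(0,I_d),\qquad y=\zeta\langle\beta,x\rangle+\epsilon,\tag{1}$$
where $\zeta$ is an unobserved uniform sign, $\epsilon\sim\mathcal N(0,1)$, and $x,\zeta,\epsilon$ are independent. Client $j$ holds the dataset $D_j=(X_j,y_j)$, with $X_j\in\mathbb R^{n\times d}$.

In each of $r$ rounds, every client sends $B$ bits. A message is any measurable function of the client's data, shared randomness and all messages from earlier rounds. Local computation and downlink communication are therefore unlimited, and data may be reused. We write $\Pi_t$ for the transcript of the first $t$ rounds.

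The server outputs a unit vector $\hat v$. The protocol *succeeds* if, for every $\beta$ with $\lambda/2\le\|\beta\|^2\le2\lambda$,
$$\mathbb P\big(|\langle\hat v,\beta\rangle|\ge\|\beta\|/2\big)\ge2/3.$$
Up to logarithms, $N_0$ is the centralized sample complexity for bounded $\lambda$.

For lower bounds we put $\beta=\sqrt\lambda\,\theta$ and draw $\theta$ from a rotation-invariant prior with $\|\theta\|$ concentrated near one. By averaging, we may then fix the shared randomness. For a fixed unit vector $v$ we have $\mathbb P(|\langle v,\theta\rangle|\ge\|\theta\|/2)\le2e^{-d/8}$. Hence an average success probability of $2/3-o(1)$ implies
$$\mathbb E\langle\hat v,\theta\rangle^2\ge1/20,\qquad I(\theta;\Pi_r)\ge d/20,\tag{2}$$
where the second bound is Fano's inequality.

## 3 An Optimal Transport Approach to Round Lower Bounds

Let $\Omega=\{\theta:\|\theta\|\le2\}$. We use the following classical result.

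**Lemma 1** (Brenier, 1991; McCann, 1997). *For bounded probability densities $\mu_0,\mu_1$ on $\Omega$, there is a map $T$ pushing $\mu_0$ to $\mu_1$ with the following property. If $\theta\sim\mu_0$, then $(1-u)\theta+uT(\theta)$ has a density $\mu_u$, and $u\mapsto\int\mu_u\log\mu_u$ is convex on $[0,1]$.*

It yields a covariance bound that tolerates failures of log-concavity. The matrix $Q$ below records the bad directions, and the function $e$ records the bad points.

**Proposition 1.** *Let $\pi$ be an even, positive, continuously differentiable density on $\Omega$, and let $Q\succeq0$. Suppose that whenever $\theta,\theta+\delta\in\Omega$,*
$$\log\pi(\theta+\delta)\le\log\pi(\theta)+\langle\nabla\log\pi(\theta),\delta\rangle-\tfrac d4\|\delta\|^2+d\,\delta^\top Q\delta+e(\theta).$$
*Then every projector $P$ satisfies*
$$d\,\mathbb E_\pi\|P\theta\|^2\le8\operatorname{rank}P+32d\,\mathbb E_\pi[\theta^\top Q\theta]+8\,\mathbb E_\pi e.$$

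*Proof.* See Appendix A.

### 3.1 Reducing to Bounded Likelihood Ratios

In the rest of this section, assume $n\lambda\le L^{-C_0}$ and $N\le e^{2L}$. The prior is $\mathcal N(0,I/d)$ conditioned on $\Omega$.

Let $\tau=20\sqrt L$, and let $\nu$ be the standard normal law conditioned on $[-\tau,\tau]$. Fix an odd $C^3$ function $\chi$ with $\chi(p)=p$ for $|p|\le\tau$, with $|\chi|\le2\tau$, and with its first three derivatives bounded by a universal constant. Define
$$h(u,y)=\frac{\cosh(\sqrt u\,y)}{\mathbb E_\nu\cosh(\sqrt u\,Y)},\qquad\ell(p,y)=h\big(\lambda\chi(p)^2,y\big).$$

We replace the law of $y$ given $x$ by $\ell(\langle\theta,x\rangle,y)\,\nu(dy)$, and call the resulting model $\mathbb P_\theta$. When $|\langle\theta,x\rangle|\le\tau$, this is the law in (1) conditioned on $|y|\le\tau$. The law of the full dataset therefore changes by at most $4Ne^{-50L}$ in total variation, so (2) still applies.

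For $|y|\le\tau$, the function $h(\cdot,y)$ is analytic and bounded by 2 on the complex disc $|u|\le1/(4\tau^2)$. Put $a(y)=y^2-\mathbb E_\nu Y^2$, so that $|a|\le\tau^2$. With primes denoting derivatives in $p$, Cauchy's estimates give
$$|\ell-1|,|\ell'|,|\ell''|,|\ell'''|\le\kappa\ \text{ for some }\kappa\lesssim\lambda,\qquad|\ell''-\lambda a(y)|\lesssim\lambda^2\ \text{ if }|p|\le\tau.\tag{3}$$

A client's likelihood ratio with respect to $\mathbb P_0$ is $\Phi_\theta(D)=\prod_{i\le n}\ell(\langle\theta,x_i\rangle,y_i)$. By (3), it lies in $[1/2,2]$.

### 3.2 Curvature of the Transcript Likelihood

Let $A_{j,t}$ be the set of datasets of client $j$ that are consistent with $\Pi_t$. Given $\theta$ and $\Pi_t$, the datasets are independent with laws $\mathbb P_\theta(\cdot\mid A_{j,t})$. The likelihood ratio of the transcript is thus
$$F_t(\theta)=\prod_jf_{j,t}(\theta),\qquad f_{j,t}(\theta)=\mathbb E_0[\Phi_\theta\mid A_{j,t}]\in[1/2,2].$$
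It is even in $\theta$. Write $\Lambda=N/N_0=mn\lambda^2/d$.

**Proposition 2.** *Suppose $n\le d\le B$, $r\le L$, $n\lambda\le L^{-C_0}$, and*
$$L^{-C_0/2}\le\Lambda\le L^{-C_0}\,nd/B.$$
*For every deterministic protocol and every $1\le t\le r$, there is a matrix $Q_t\succeq0$, depending only on $\Pi_{t-1}$, with*
$$\|Q_t\|\lesssim\Lambda,\qquad\operatorname{tr}Q_t\lesssim\Lambda B/d,$$
*and there is $e_t(\theta,\Pi_t)\ge0$ with $\mathbb E_\theta e_t\le1$, such that whenever $\theta,\theta+\delta\in\Omega$,*
$$\log F_t(\theta+\delta)-\log F_t(\theta)-\langle\nabla\log F_t(\theta),\delta\rangle\le\tfrac d4\|\delta\|^2+d\,\delta^\top Q_t\delta+e_t.\tag{4}$$

*Proof.* See Appendix B.

One can think of $Q_t$ as the directions queried in round $t$, even though the protocol need not make any queries.

## 4 Sample Complexity Guarantees

### 4.1 The Tradeoff for Weak Clients

Define
$$K=\min\Big\{\frac{nd}B,\ \Big(\frac{d^2}B\Big)^{1/r}\Big\}.$$

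**Theorem 1.** *There is a universal constant $C_0$ such that, if $n\le d\le B\le nd$ and $n\lambda\le L^{-C_0}$, every successful $r$-round protocol uses*
$$N\ge L^{-C_0}N_0K.$$

*Proof.* See Appendix C.

The matching protocols are standard; see Garber et al. (2017) for distributed power methods. They use the moment matrix
$$S=\frac1{2N}\sum_{i=1}^N(y_i^2-1)(x_ix_i^\top-I).$$

> **Algorithm 1.** Set $k=\lfloor B/(dL^3)\rfloor$.
>
> - If $K=nd/B$, each client uploads $k$ samples. The server outputs the top eigenvector of their moment matrix.
> - Otherwise, draw a uniformly random orthonormal frame $V_0\in\mathbb R^{d\times k}$. For $\min\{r,\lfloor L\rfloor\}$ rounds, compute $V_t=SV_{t-1}$, with each client sending its own contribution. Output the top left singular vector of the last iterate.

**Theorem 2.** *There is a universal constant $C$ such that, for every $\lambda>0$, $n\le d$ and $dL^3\le B\le nd$, Algorithm 1 succeeds with $\lceil L^CN_0K/n\rceil$ clients.*

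*Proof.* See Appendix D.

Substituting into the two theorems gives the following.

**Corollary 1.** *Under the hypotheses of both theorems, let $B=d\log^{O(1)}d$ and $\lambda\ge d^{-O(1)}$.*

1. *If $n=d^a$ with $0<a\le1$, the $r$-round sample complexity is $N_0\,d^{\min\{a,1/r\}+o(1)}$.*
2. *For every large constant $c$ there is a constant $c'$ such that, if $n\ge\log^{c'}d$, learning from $N_0\log^cd$ samples takes $\Theta(\log d/\log\log d)$ rounds.*

By the first part, interaction brings no polynomial gain until $r$ exceeds $1/a$, and each further round then improves the exponent. The second part includes polylogarithmic $n$ and $1/\lambda$, where the sample size is nearly linear in $d$.

**Remark 1** (Phase retrieval). Theorem 1 also holds for $y=\langle\beta,x\rangle^2+\epsilon$. Taking $h(u,y)=e^{uy}/\mathbb E_\nu e^{uY}$ and $a(y)=2y$ gives (3), and the rest of the proof is unchanged.

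### 4.2 Fixed Signal-to-Noise Ratio

A different transport argument removes the weak-signal assumption, at the price of a smaller bound for small clients.

**Theorem 3.** *Fix $\lambda>0$. There is $c_\lambda>0$ such that, for all large $d$, $n\le d/\log^3d$ and $B\ge d$, every successful $r$-round protocol uses*
$$N\ge\frac{c_\lambda\,d}{\log^4d}\Big(\frac{nd}B\Big)^{1/r}.$$

*Proof.* See Appendix E.

For $n=d/\log^{O(1)}d$, this matches Theorem 2 up to logarithms. For $n\ge d^{\Omega(1)}$ and nearly linear $B$ and $N$, it again forces $\Omega(\log d/\log\log d)$ rounds.

**Remark 2** (What remains open). For small clients with $n\lambda>L^{-C_0}$, our bounds do not match. We do not know whether $K$ is the correct factor in that regime.

# Appendix

## A Proof of Proposition 1

Let $\mu$ be a bounded density on $\Omega$. Apply Lemma 1 with $\mu_0=\pi$ and $\mu_1=\mu$, and put $\delta=T(\theta)-\theta$ for $\theta\sim\pi$. Convexity and $\mathrm{KL}(\mu_u\|\pi)\ge0$ give
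$$\int\mu\log\mu-\int\pi\log\pi\ \ge\ \frac{\int\mu_u\log\mu_u-\int\pi\log\pi}u\ \ge\ \frac{\mathbb E[\log\pi(\theta+u\delta)-\log\pi(\theta)]}u.$$
Letting $u\downarrow0$ and then using the hypothesis,
$$\begin{aligned}\mathrm{KL}(\mu\|\pi)&\ge\mathbb E\big[\log\pi(\theta)+\langle\nabla\log\pi(\theta),\delta\rangle-\log\pi(\theta+\delta)\big]\\&\ge\mathbb E\big[\tfrac d4\|\delta\|^2-d\,\delta^\top Q\delta-e(\theta)\big].\end{aligned}$$
Since $\pi$ is even, $\mathbb E\delta=\mathbb E_\mu\theta$. Therefore
$$\mathrm{KL}(\mu\|\pi)\ge\tfrac d4\|\mathbb E_\mu\theta\|^2-2d\,\mathbb E_\mu[\theta^\top Q\theta]-2d\,\mathbb E_\pi[\theta^\top Q\theta]-\mathbb E_\pi e.\tag{5}$$

Let $k=\operatorname{rank}P$ and $w=P\theta+2Pg/\sqrt d$, where $g$ is an independent standard Gaussian vector. Apply (5) to the law of $\theta$ given $w$, and average over $w$.

The left side becomes $I(\theta;w)$. Comparing with $\mathcal N(0,4P/d)$ shows that this is at most $\frac d8\mathbb E\|P\theta\|^2$. Also, $w$ estimates $P\theta$ with mean squared error $4k/d$, so
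$$\mathbb E\|\mathbb E[\theta\mid w]\|^2\ge\mathbb E\|P\theta\|^2-4k/d.$$
We obtain
$$\tfrac d8\mathbb E\|P\theta\|^2\ge\tfrac d4\mathbb E\|P\theta\|^2-k-4d\,\mathbb E[\theta^\top Q\theta]-\mathbb Ee,$$
which rearranges to the claim. ∎

## B Proof of Proposition 2

The hypotheses imply $d\ge n\ge L^{C_0/2}$, $m\ge d$, $\Lambda\le n$ and $N\le e^{2L}$. Fix $\theta\in\Omega$ and $t$. Call an event *likely* if its $\mathbb P_\theta$-probability is at least $1-e^{-10L}$.

For an integrable function $g$ of one dataset,
$$\frac{\mathbb E_0[g\mid A_{j,s}]}{f_{j,s}(\theta)}=\mathbb E_\theta\Big[\frac{g(D_j)}{\Phi_\theta(D_j)}\,\Big|\,\Pi_s\Big],\qquad\mathbb E_0[g\mid A_{j,s}]\le4\,\mathbb E_\theta[g(D_j)\mid\Pi_s]\ \text{ if }g\ge0.\tag{6}$$

**Step 1: Isolating the quadratic term.** Define
$$G(D)=\sum_{i\le n}a(y_i)x_ix_i^\top,\qquad H_{j,s}=\mathbb E_0[G\mid A_{j,s}],\qquad M=\sum_j\frac{H_{j,t}}{f_{j,t}(\theta)},$$
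$$R=\sup_{\omega\in\Omega}\Big\|\sum_j\frac{\nabla^2\Phi_\omega(D_j)-\lambda G(D_j)}{\Phi_\theta(D_j)}\Big\|.$$
Since $\log u\le u-1$, the left side of (4) is at most
$$\sum_j\frac{f_{j,t}(\theta+\delta)-f_{j,t}(\theta)-\langle\nabla f_{j,t}(\theta),\delta\rangle}{f_{j,t}(\theta)}\le\frac\lambda2\delta^\top M\delta+\frac{\|\delta\|^2}2\,\mathbb E_\theta[R\mid\Pi_t].\tag{7}$$
The last inequality follows from (6) and Taylor's formula with integral remainder. The variable $R$ does not depend on the protocol.

**Step 2: The event $\mathbb E_\theta[R\mid\Pi_t]\le d/4$ is likely.** Fix $\omega\in\Omega$ and a unit vector $v$. For one client, put $z=Xv\sim\mathcal N(0,I_n)$ and
$$Y=v^\top(\nabla^2\Phi_\omega-\lambda G)v/\Phi_\theta.$$
We have $\mathbb E_\theta[Y\mid X]=0$, because $\Phi_\omega$ integrates to one in $y$ for every $\omega$, and $\mathbb E_\nu a=0$. By (3) and $n\kappa\le1$, we also have $|Y|\lesssim\lambda\|z\|^2$.

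To bound the variance, expand $\Phi_\omega=\sum_{U\subseteq[n]}\prod_{i\in U}(\ell_i-1)$, where $\ell_i=\ell(\langle\omega,x_i\rangle,y_i)$. Each $\ell_i-1$ and each of its derivatives has $\nu$-mean zero. Hence, given $X$, the second derivatives of distinct terms are orthogonal under $\mathbb P_0$. Subtracting $\lambda v^\top Gv$ affects only the singletons. By (3),
$$\mathbb E_\theta[Y^2\mid X]\lesssim\sum_iz_i^4\big(\lambda^4+\lambda^2\mathbf 1\{|\langle\omega,x_i\rangle|>\tau\}\big)+\sum_{|U|\ge2}\kappa^{2|U|}\Big(\sum_{i\in U}|z_i|\Big)^4.$$
Each indicator has probability at most $2e^{-50L}$, and $e^{-L}\le\lambda$. By Minkowski's inequality, the root mean square of the right side is
$$\lesssim n\lambda^4+\sum_{k\ge2}\binom nk\kappa^{2k}k^4\lesssim n^2\lambda^4.$$

Take $u=400L$, so that $u|Y|\le\|z\|^2/(8n)$. The inequality $e^x\le1+x+x^2e^{|x|}$ and Cauchy–Schwarz give
$$m\log\mathbb E_\theta e^{\pm uY}\lesssim mn^2\lambda^4=\Lambda dn\lambda^2\le d(n\lambda)^2.$$
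For large $C_0$, the left side is therefore at most $d$. By Chernoff's bound,
$$\mathbb P_\theta\Big(\Big|\sum_jY_j\Big|>d/32\Big)\le2e^{-12Ld}.$$

Take a union bound over an $e^{-10L}$-net for $\omega$ and a $1/4$-net for $v$, which together have at most $e^{11Ld}$ pairs. At every net point $\omega$, the matrix in the definition of $R$ then has norm at most $d/16$.

Except with probability $Ne^{-d/2}$, all covariates have norm at most $2\sqrt d$. In that case (3) shows that the matrix is $e^{6L}$-Lipschitz in $\omega$. Thus $\mathbb P_\theta(R>d/8)\le e^{-40L}$.

Finally, $R\le C\sum_{j,i}\|x_{ji}\|^2$ always. Cauchy–Schwarz gives $\mathbb E_\theta(R-d/8)_+\le e^{-10L}$, and Markov's inequality completes the step.

**Step 3: What a message reveals about $G$.**

**Lemma 2.** *Let $\mathbb P_0(A)=e^{-b}$, and write $\mathbb E_A=\mathbb E_0[\cdot\mid A]$. For every projector $P$ of rank $k$,*
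$$\|\mathbb E_A[G]P\|_F^2\lesssim b\,\mathbb E_A\big[\|XP\|^2+n+k\big]+k\,\mathbb E_A\Big(\sum_ia(y_i)\Big)^2.$$

*Proof.* In a basis adapted to $P$, write $X=(W,W_\perp)$ with $W\in\mathbb R^{n\times k}$. Let $\mathsf a=\operatorname{diag}(a(y_i))$. The nonzero blocks of $GP$ are $W^\top\mathsf aW$ and $W_\perp^\top\mathsf aW$.

Talagrand's inequality (1996) states that any law $\mu$ can be coupled with the standard Gaussian $\gamma$ at mean squared distance at most $2\,\mathrm{KL}(\mu\|\gamma)$. The law $\mathbb P_0(\cdot\mid A)$ has divergence $b$ from $\mathbb P_0$. By the chain rule, the laws of $W$ given $y$ and of $W_\perp$ given $(W,y)$ each have average divergence at most $b$ from the Gaussian.

It follows that $\bar W=\mathbb E_A[W_\perp\mid W,y]$ satisfies $\mathbb E_A\|\bar W\|_F^2\le2b$. Hence
$$\|\mathbb E_A[W_\perp^\top\mathsf aW]\|_F\le\tau^2\,\mathbb E_A\big[\|\bar W\|_F\|W\|\big]\le\tau^2\sqrt{2b\,\mathbb E_A\|W\|^2}.$$

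Likewise, there is a standard Gaussian matrix $W'$, independent of $y$, with $\mathbb E\|W-W'\|_F^2\le2b$. It satisfies $\mathbb E[W'^\top\mathsf aW']=\mathbb E_A[\operatorname{tr}\mathsf a]\,I_k$ and $\mathbb E\|W'\|^2\le C(n+k)$. Moreover,
$$\|W^\top\mathsf aW-W'^\top\mathsf aW'\|_F\le\tau^2(\|W\|+\|W'\|)\,\|W-W'\|_F.$$
Taking expectations and applying Cauchy–Schwarz proves the lemma. ∎

**Step 4: A variance matrix known one round early.** Let $Z\ge1$ be the smallest number such that, for all clients $j$ and all projectors $P$ of every rank $k$,
$$\sum_{j'}\|X_{j'}P\|^2\le Zm(n+k),\qquad\|X_j\|^2\le Zd,$$
$$\Big(\sum_ia(y_{ji})\Big)^2\le Zn,\qquad\log\frac1{\mathbb P_0(A_{j,r})}\le ZB.$$
We claim that $\mathbb P_\theta(Z>L^cu)\le e^{-u}$ for all $u\ge1$. This follows from the three bounds below and a union bound over clients and ranks.

- For fixed $V\in\mathbb R^{d\times k}$ with $\|V\|\le1$, the quantity $(\sum_j\|X_jV\|^2)^{1/2}$ is 1-Lipschitz in the Gaussian entries and has mean at most $C\sqrt{m(n+k)}$. It is a seminorm in $V$, and the operator-norm ball has a $1/2$-net of size $5^{kd}$. Its supremum is therefore at most $C(\sqrt{m(n+k)}+\sqrt{kd+u})$, except with probability $e^{-u}$. Since $m\ge d$, this gives the first condition.
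- The second condition is the standard Gaussian operator-norm bound. The third is Hoeffding's inequality under $\mathbb P_0$, combined with $\Phi_\theta\le2$.
- Once the other clients' data are fixed, the possible sets $A_{j,r}$ form a partition with at most $2^{rB}$ cells. Cells of $\mathbb P_0$-measure below $e^{-rB-u}$ have total $\mathbb P_\theta$-measure at most $2e^{-u}$.

Consequently $(\mathbb E_\theta Z^{2p})^{1/p}\lesssim1$ for $p=11L$. By Jensen's and Markov's inequalities, the event
$$\max_{0\le s\le r}\mathbb E_\theta[Z^2\mid\Pi_s]\lesssim1\tag{8}$$
is likely.

Now combine Lemma 2 with (6), $A_{j,r}\subseteq A_{j,s}$ and $n\le B$. For every projector of rank $k$,
$$\sum_j\|H_{j,s}P\|_F^2\lesssim Bm(n+k)\,\mathbb E_\theta[Z^2\mid\Pi_s].\tag{9}$$
For a unit vector $v$, the bound $\|Gv\|\le\tau^2\|X\|\|Xv\|$ similarly gives
$$\sum_j\|H_{j,s}v\|^2\lesssim dmn\,\mathbb E_\theta[Z^2\mid\Pi_s],\qquad\|H_{j,s}\|\lesssim d\,\mathbb E_\theta[Z^2\mid\Pi_s].\tag{10}$$

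Given $\Pi_{s-1}$, let $\Sigma_{j,s}$ be the average of $H_{j,s}^2$ over client $j$'s next message, with its data drawn from $\mathbb P_0(\cdot\mid A_{j,s-1})$. The matrix
$$\Sigma=\sum_{s=1}^t\sum_j\Sigma_{j,s}$$
depends only on $\Pi_{t-1}$, and not on $\theta$. Condition (9) and (10) on $\Pi_{s-1}$, apply (6), and sum over $s\le L$. On the event (8), simultaneously for all $P$,
$$\operatorname{tr}(P\Sigma)\lesssim Bm(n+k),\qquad\|\Sigma\|\lesssim dmn.\tag{11}$$

**Step 5: Bounding $M$.** Reveal the messages one at a time, ordered by round and then by client. By (6), $M$ is a sum of the martingale differences
$$\Delta_{j,s}=\frac{H_{j,s}}{f_{j,s}(\theta)}-\frac{H_{j,s-1}}{f_{j,s-1}(\theta)},\qquad H_{j,0}=0.$$
The conditional probability of a message under $\mathbb P_\theta$ is $f_{j,s}/f_{j,s-1}$ times its probability under $\mathbb P_0$. Bounding the variance by the second moment gives $\mathbb E_\theta[\Delta_{j,s}^2\mid\text{past}]\preceq4\Sigma_{j,s}$.

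Set $\alpha=88L\lambda/d$, and let $Y_{j,s}=\min\{\alpha\Delta_{j,s},1\}$, with the minimum applied to eigenvalues. Since $e^{\min\{x,1\}}\le1+x+x^2$ for all real $x$,
$$\log\mathbb E_\theta[e^{Y_{j,s}}\mid\text{past}]\preceq4\alpha^2\Sigma_{j,s}.$$

Lieb's theorem gives $\mathbb E\operatorname{tr}e^{H+Y}\le\operatorname{tr}\exp(H+\log\mathbb Ee^Y)$ for a fixed symmetric $H$ and a random symmetric $Y$ (Tropp, 2011). Iterating it, we get
$$\mathbb E_\theta\operatorname{tr}\exp\Big(\sum_{j,s}Y_{j,s}-4\alpha^2\Sigma\Big)\le d.$$
So the event $\sum_{j,s}Y_{j,s}\preceq11L\,I+4\alpha^2\Sigma$ is likely.

On the event (8), the bound (10) gives $\alpha\|\Delta_{j,s}\|\lesssim\lambda$, so no eigenvalue is clipped. On both events,
$$\lambda M\preceq\tfrac d8I+d\,\widehat\Sigma,\qquad\widehat\Sigma=352L\lambda^2\Sigma/d^2.$$
Moreover, (11) and $\Lambda B/(nd)\le L^{-C_0}$ imply, for a universal $c$ and all $P$,
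$$\|\widehat\Sigma\|\le L^c\Lambda,\qquad\operatorname{tr}(P\widehat\Sigma)\le L^c\frac{\Lambda B}d+\frac k8.\tag{12}$$

Define $Q_t=(\widehat\Sigma-I/8)_+$ if (12) holds, and $Q_t=0$ otherwise. This matrix depends only on $\Pi_{t-1}$. Its norm is at most $L^c\Lambda$. Choosing $P$ to project onto its range shows that its trace is at most $L^c\Lambda B/d$. On the two events above,
$$\lambda M\preceq\tfrac d4I+dQ_t.$$

**Step 6: The exceptional event.** Let $e_t$ be the smallest nonnegative number for which (4) holds for all admissible $\delta$. By (7) and Steps 2 and 5, $e_t=0$ except with probability $3e^{-10L}$. In every case,
$$e_t\le m\log4+4\|\nabla\log F_t(\theta)\|\le m\log4+4\,\mathbb E_\theta\Big[\sum_{j,i}\|x_{ji}\|\,\Big|\,\Pi_t\Big].$$
Thus $(\mathbb E_\theta e_t^2)^{1/2}\le e^{3L}$, and Cauchy–Schwarz gives $\mathbb E_\theta e_t\le1$. ∎

## C Proof of Theorem 1

We may assume $\Lambda\le L^{-C_0}nd/B$, since otherwise the claim holds. Then $N\le e^{2L}$, and we pass to the model of Section 3.1.

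By (3), one sample has divergence $\lesssim\lambda^2$ from $\mathbb P_0$. The information bound in (2) therefore gives $\Lambda\gtrsim1$. This proves the theorem for $r>L$, where $K\le e$. For $r\le L$, it verifies the remaining hypothesis of Proposition 2.

Put $J_t=d\,\mathbb E[\theta^\top Q_t\theta]$, with $Q_0=0$. The prior contributes $-\frac d2\|\theta\|^2$ to the log-posterior. By (4), the posterior given $\Pi_t$ thus satisfies the hypothesis of Proposition 1. This also holds for $t=0$. Hence every projector $P$ determined by $\Pi_t$ satisfies
$$d\,\mathbb E\|P\theta\|^2\le8\,\mathbb E\operatorname{rank}P+32J_t+8.\tag{13}$$

The matrix $Q_{t+1}$ is determined by $\Pi_t$, and it is an integral of spectral projectors:
$$Q_{t+1}=\int_0^{L^c\Lambda}\mathbf 1\{Q_{t+1}>u\}\,du.$$
Integrating (13) and using $B\ge d$, we obtain for some $\rho\lesssim\Lambda$
$$J_{t+1}\le\rho\,(B/d+J_t),\qquad\text{so}\qquad J_r\le r\,\frac Bd\max\{\rho,\rho^r\}.$$

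Taking $P=\hat v\hat v^\top$ in (13) and using (2) gives $J_r\ge d/1000$. For large $C_0$ we have $r\rho B/d<d/1000$, because $\Lambda B/d\le L^{-C_0}d$. Therefore
$$\rho^r\ge\frac{d^2}{1000\,rB},$$
which yields $\Lambda\gtrsim(d^2/B)^{1/r}$. ∎

## D Proof of Theorem 2

Gaussian moments give $\mathbb ES=\beta\beta^\top$. For independent centered symmetric matrices $Z_i$, Tropp (2016) shows that
$$\mathbb E\Big\|\sum_iZ_i\Big\|\le C\sqrt{\log d}\,\Big\|\sum_i\mathbb EZ_i^2\Big\|^{1/2}+C\log d\,\big(\mathbb E\max_i\|Z_i\|^2\big)^{1/2}.$$
The centered summands of $2NS$ satisfy $\|\mathbb EZ_i^2\|\le C(1+\lambda)^2d$ and $(\mathbb E\max_i\|Z_i\|^2)^{1/2}\lesssim(1+\lambda)d$. So with probability at least $0.99$,
$$\eta:=\|S-\beta\beta^\top\|/\|\beta\|^2\lesssim\sqrt{N_0/N}.$$
For small $\eta$, the top eigenvector $v_1$ of $S$ is within $O(\eta)$ of $\pm\beta/\|\beta\|$. Every other eigenvalue is at most $2\eta$ times the top one in absolute value.

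The first branch applies this bound to $Nk/n\gtrsim NB/(nd)$ samples, which suffices.

In the second branch, $\|V_0^\top v_1\|^2\ge ck/d$ with probability at least $0.99$. After $t$ rounds, $V_t$ is proportional to $v_1v_1^\top V_0+E$ with $\|E\|\le(2\eta)^t$. Its top left singular vector is close to $\pm v_1$ once $(2\eta)^t\le c'\sqrt{k/d}$. For $t=\min\{r,\lfloor L\rfloor\}$, this holds when $N\ge L^CN_0(d^2/B)^{1/r}$.

After rescaling by known powers of $\lambda$, all transmitted numbers have magnitude $e^{O(L^2)}$ with probability at least $0.99$, and precision $e^{-O(L^2)}$ suffices. Hence $L^3$ bits per number cover both branches. ∎

## E Proof of Theorem 3

Here we use the original model (1) with the prior $\theta\sim\mathcal N(0,I/d)$. Constants may depend on $\lambda$.

**Lemma 3.** *Let $D=(X,y)$ consist of at most $d/\log^3d$ samples. For every finitely valued $\Pi$, jointly distributed with $(\theta,D)$,*
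$$I(\theta;\Pi)\le C\log d\,\big(I(\theta;\Pi\mid D)+I(D;\Pi)/d+1\big).$$

*Proof.* Let $\mu_D=e^V$ be the posterior density given $D$, and put $b=I(\theta;\Pi\mid D)$.

*The posterior is sub-Gaussian.* Take $\sigma^2=C\log d$. Except with probability $d^{-10}$, the data are *good*, meaning that
$$\max_iy_i^2\le\sigma^2,\qquad\|XX^\top/d-I\|\le1/(2\sigma^2).$$

Put $Y=\operatorname{diag}(y)$ and $A=dI+\lambda X^\top X$. Given the signs $\zeta$, the posterior is $\mathcal N(\sqrt\lambda A^{-1}X^\top Y\zeta,A^{-1})$. The signs have posterior proportional to $\exp(\zeta^\top J\zeta/2)$, where
$$J=Y\big(\varphi(XX^\top/d)-\varphi(1)I\big)Y+\tfrac14I,\qquad\varphi(u)=\frac{\lambda u}{1+\lambda u}.$$
Here we used that diagonal terms are constant on the cube. For good data, $0\preceq J\preceq I/2$, since $\varphi'\le1/2$ on $[1/2,\infty)$.

An Ising model with such a matrix $J$ has covariance at most $2I$ under every external field (Eldan et al., 2022). By symmetry, $\mathbb Ee^{\langle w,\zeta\rangle}\le e^{\|w\|^2}$. Since $\|\sqrt\lambda XA^{-1}\|\le1/(2\sqrt d)$, we get $\mathbb E_{\mu_D}e^{\langle w,\theta\rangle}\le e^{\sigma^2\|w\|^2/d}$. Averaging over a Gaussian $w$ shows that, for every matrix $E$ with $\|E\|\le2$,
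$$\log\mathbb E_{\mu_D}\exp\big(d\|E\theta\|^2/(32\sigma^2)\big)\le\|E\|_F^2.\tag{14}$$

*Transporting the data.* Let $U$ be Haar distributed on $SO(d)$ and independent of everything else. Write $DU=(XU,y)$ and $D_0=DU^\top$. By rotation invariance, $U$ is independent of $D_0$. Also, $I(U;\Pi\mid D_0)\le I(D;\Pi)$.

Every law on $SO(d)$ can be coupled with Haar measure at mean squared Frobenius distance at most $C/d$ times its KL divergence from Haar measure (Otto and Villani, 2000; Meckes, 2019, Chapter 5). Applying this given $(D_0,\Pi)$, generate from $(D_0,U,\Pi)$ a Haar matrix $U'$ that is independent of $(D_0,\Pi)$. Then $O=U^\top U'$ satisfies
$$\mathbb E\|I-O\|_F^2\le C\,I(D;\Pi)/d.\tag{15}$$

We have $\mu_{D_0U'}(\theta)=\mu_D(O\theta)$. The average of this density given $(D_0,\Pi)$ is the law of $\theta$ given $D_0$. Joint convexity of the KL divergence therefore gives
$$I(\theta;\Pi\mid D_0)\le b+\mathbb E[V(\theta)-V(O\theta)].$$

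Up to a constant, $V(\theta)$ is $-\theta^\top A\theta/2$ plus a sum of convex $\log\cosh$ terms. Hence
$$V(\theta)-V(O\theta)\le V((2I-O)\theta)-V(\theta)+\|A\|\,\|(I-O)\theta\|^2.$$
We bound the right side with the Donsker–Varadhan inequality, conditionally on $(D,U,U',\Pi)$.

- The first difference has expectation at most $b$, because its exponential has $\mu_D$-mean $|\det(2I-O)|^{-1}\le1$.
- By (14) and (15), the last term contributes at most $C\sigma^2(b+I(D;\Pi)/d)$ on good data. By Cauchy–Schwarz, it contributes at most 1 on the remaining data.

Finally, the law of $D_0$ given $\theta$ depends only on $\|\theta\|$. Revealing the signs and the direction of $\theta$ gives
$$I(\theta;D_0)\le I(\|\theta\|;D)\le\tfrac{\lambda d}2\,\mathbb E(\|\theta\|-1)^2\le\lambda.$$
Since $I(\theta;\Pi)\le I(\theta;D_0)+I(\theta;\Pi\mid D_0)$, the lemma follows. ∎

We now prove the theorem. Each sample carries at most $\lambda/2$ nats about $\theta$, so (2) gives $N\ge d/(10\lambda)$. Merge the clients into at most $3N\log^3d/d$ groups, each with at most $d/\log^3d$ samples. A group sends at most $rBd/n$ bits in total.

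Let $D_g$ be the data of group $g$, let $\bar{\mathbb P}_g$ be its marginal law, and let $A_{g,t}$ be the set of its values consistent with $\Pi_t$. Define
$$\psi_{g,t}=\mathbb E\log\frac{\mathbb P_\theta(A_{g,t})}{\bar{\mathbb P}_g(A_{g,t})},\qquad\Psi_t=\sum_g\psi_{g,t}.$$
Each $\psi_{g,t}$ is a sum of conditional divergences, so it is nonnegative. Let $\mathbb Q$ be the law under which the groups are independent with marginals $\bar{\mathbb P}_g$. Then
$$\Psi_t=I(\theta;\Pi_t)+\mathrm{KL}(\mathbb P_{\Pi_t}\|\mathbb Q_{\Pi_t}).$$

Fix $g$ and $t$. Let $\Pi$ consist of $\Pi_{t-1}$ and the round-$t$ messages of group $g$. Put $\psi_-=\Psi_{t-1}-\psi_{g,t-1}$. Factoring the transcript probabilities gives
$$\psi_-+\psi_{g,t}=I(\theta;\Pi)+\mathrm{KL}(\mathbb P_\Pi\|\mathbb Q_\Pi),$$
$$\psi_-=I(\theta;\Pi\mid D_g)+\mathrm{KL}(\mathbb P_{D_g,\Pi}\|\mathbb Q_{D_g,\Pi}).$$
By data processing, $\psi_{g,t}\le I(\theta;\Pi)$. The second identity also gives $I(\theta;\Pi\mid D_g)\le\Psi_{t-1}$.

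The groups are independent given $\theta$. Given the other groups' data, $\Pi$ is determined by the messages of group $g$. Hence
$$I(D_g;\Pi)\le I(\theta;\Pi)+I(D_g;\Pi\mid\theta)\le I(\theta;\Pi)+rBd/n.$$

Substitute these bounds into Lemma 3, absorb the term $(C\log d/d)\,I(\theta;\Pi)$ into the left side, and sum over groups. This gives
$$\Psi_t\le\rho\,(\Psi_{t-1}+rB/n),\qquad\rho=CN\log^4d/d\ge2.$$
Since $\Psi_0=0$, the information bound in (2) yields $d/20\le\Psi_r\le2r\rho^rB/n$. Taking $r$-th roots completes the proof. ∎
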